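\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\SCC}{\mathsf{SCC}}
\newcommand{\Tc}{T_{\rm c}}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\qed}{\hfill$\square$}

\title{The Exact Price of Early Commitment in\\ Regret Optimal Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much regret a bandit algorithm must pay for committing to one arm early. For Gaussian arms with unknown gaps and horizon $T$, Zhang and Ying (2023) exceed the Lai--Robbins regret by $\cO(\sqrt{\log T})$ and commit in $\cO(\log^2T)$ rounds. They ask whether $\cO(\log^{1.5}T)$ rounds suffice. We show that they do, and we find the whole trade-off for any number of arms from a one-parameter exponential family. Committing after $m=\omega(\log T)$ rounds adds $(H+o(1))\log^2T/m$ to the regret, where $H$ is an explicit constant of the instance. One algorithm, which needs no gap information, attains the Pareto frontier of regret and commitment time. Its additive loss is $\cO(\log\log T)$ on every instance, and $\cO(1)$ outside a set of instances of arbitrarily small volume. For Gaussian arms with a known lower bound on the gaps and a pre-determined stopping time, we also halve the earlier commitment time while strictly lowering the leading constant of the regret bound.
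\end{abstract}

\section{Introduction}
In a stochastic Multi-Armed Bandit (MAB) problem \citep{thompson,lairobbins}, an agent chooses among several arms with unknown mean rewards for $T$ rounds. In clinical trials and online experiments, the agent is usually expected to stop experimenting at some point and deploy a single arm. There are then two costs: the regret, and the number of rounds before commitment. Throughout we write $L=\log T$. The optimal regret is $(I+o(1))L$, where $I$ is the constant of \citet{lairobbins}. We ask what it costs to combine this regret with an early commitment.

\textbf{Regret Optimal Best Arm Identification:} \citet{zhangying} formulated this problem under the name ROBAI. For $A$ Gaussian arms, their algorithms have regret at most $IL+\cO(\sqrt L)$ and error probability $\cO(1/T)$. EOCP knows a lower bound $g$ on the gaps and stops at a pre-determined time of about $8AL/g^2$. EOCP-UG knows no such bound and stops after $\cO(L^2)$ rounds. For two arms with unknown gap, they also show that regret $IL+\cO(L^c)$ requires $\Omega(L^{2-c})$ rounds. They leave two questions open: is EOCP-UG sample optimal, and if not, how can commitment time $\cO(L^{3/2})$ be reached?

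\textbf{Connection to Best Arm Identification:} Later work on Best Arm Identification (BAI) settled the first-order picture. \citet{qinrusso} find the Pareto frontier for commitment times of order $L$. \citet{yang} show that regret $(I+o(1))L$ requires $\omega(L)$ rounds, and their DKL-UCB algorithm achieves it in $o(L\log^2L)$ rounds. Both results determine the regret up to $o(L)$. At that precision all commitment times $\omega(L)$ look alike, so the trade-off among regret optimal algorithms remains undetermined.

\begin{table}[t]
\centering\small
\renewcommand\arraystretch{1.4}
\begin{tabular}{llll}
\toprule
Result & Gap information & Regret & Commitment\\
\midrule
EOCP & $\Delta\ge g$ & $\frac{2}{\Delta}L+\cO(\sqrt L)$ & $(16+o(1))L/g^2$\\
LTC (Theorem~\ref{thm:fixed}) & $\Delta\ge g$ & $\frac{2\Delta}{(\Delta+g)^2-g^2/2}L+\cO(\log L)$ & $(8+o(1))L/g^2$\\
\midrule
EOCP-UG & none & $\frac{2}{\Delta}L+\cO(\sqrt L)$ & $\cO(L^2)$\\
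DKL-UCB & none & $\frac{2}{\Delta}L+o(L)$ & $o(L\log^2L)$\\
LTC-UG (Corollary~\ref{cor:c}) & none & $\frac{2}{\Delta}L+\frac{4+o(1)}{\Delta^3}L^c$ & $(1+o(1))L^{2-c}$\\
Lower bound (Corollary~\ref{cor:c}) & none & $\frac{2}{\Delta}L+\frac{4+o(1)}{\Delta^3}L^c$ & $\ge(1-o(1))L^{2-c}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for two Gaussian arms with gap $\Delta$. Here $L=\log T$, and $c\in(0,1)$ is arbitrary. Our results hold for any number of arms, and those without gap information hold for exponential families.}
\label{tab}
\end{table}

\textbf{Our Contributions:} Let arm $1$ be optimal, let $\Delta_a$ be the gaps, let $d$ be the Kullback--Leibler divergence, and let $V(\mu_1)$ be the variance of arm $1$. Define
\begin{equation}\label{eq:IH}
I=\sum_{a\ne1}\frac{\Delta_a}{d(\mu_a,\mu_1)},\qquad
H=\frac1{2V(\mu_1)}\sum_{a\neq1}\left(\frac{\Delta_a}{d(\mu_a,\mu_1)}\right)^3 .
\end{equation}
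Consider algorithms with error probability $\cO(1/(T\Dm^2))$, the bound derived for EOCP-UG. Our main result is that their optimal regret at commitment time $m=\omega(L)$ is
\begin{equation}\label{eq:law}
I\Big(L-\frac32\log L\Big)+\frac{HL^2}{m}+\cO\Big(1+\frac{L^3}{m^2}\Big).
\end{equation}
The upper bound holds on every instance. The lower bound holds outside a set of arbitrarily small volume, and on every instance with a further loss of $\cO(\log L)$. An implicit form of the frontier removes the error term $L^3/m^2$ as well (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The consequences, and our result for a pre-determined stopping time, are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item For every $c\in(0,1)$ and $r>0$, the least commitment time compatible with regret $IL+(r+o(1))L^c$ is $(H/r+o(1))L^{2-c}$, on every instance. The case $c=1/2$ gives the commitment time $\cO(L^{3/2})$ that was asked for. EOCP-UG needs $\Omega(L^2)$ rounds, so it is not sample optimal.
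\item Every commitment time $\omega(L)$ is compatible with regret $(I+o(1))L$. This closes the gap between the two bounds of \citet{yang}.
\item With a known $g$, we obtain a strictly smaller leading regret constant than the one proved for EOCP, in asymptotically half its time. At EOCP's own stopping time, our constant is within a factor $93/92$ of the best possible.
\end{itemize}
Our algorithms use the stage structure of Double Explore-then-Commit \citep{jin} and the generalized likelihood ratio statistic of \citet{chernoff} and \citet{gk}. The new work is an analysis that loses only a constant number of pulls, uniformly as the two sample sizes in the test grow apart, together with a matching converse. Appendix~\ref{app:related} gives further credits.

\section{Preliminaries}
\textbf{Stochastic Multi-armed Bandits:} There are $A\ge2$ arms. Their reward laws belong to a known non-degenerate exponential family $e^{\theta r-\psi(\theta)}\nu(dr)$, with $\theta$ in an open interval. We index a law by its mean $\alpha$. Its natural parameter is $\theta(\alpha)$, its variance is $V(\alpha)$, and its divergence to the law with mean $\gamma$ is $d(\alpha,\gamma)$. All means lie in a known compact interval $J$ of attainable means, on which $0<v_-\le V\le v_+$. For Gaussian and Bernoulli rewards, knowledge of $J$ can be dropped (Appendix~\ref{app:upper}). Gaussian always means unit variance.

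An instance is a vector $\bmu\in J^A$ with a unique best arm $a^*$. Its gaps are $\Delta_a=\mu_{a^*}-\mu_a$, and $\Dm$ is the smallest positive gap. We label the arms of the instance under study so that $a^*=1$. Each arm carries an i.i.d.\ sequence of rewards, revealed one per pull. We write $\bar r_{a,s}$ for the mean of the first $s$ rewards of arm $a$, and $N_t(a)$ for its number of pulls up to round $t$.

\textbf{Regret and Commitment:} An algorithm knows $T$ and may randomize. At a stopping time $\Tc\le T$ it names an arm $\hat a$, and it plays $\hat a$ in all remaining rounds. Its regret and its commitment time (sample complexity until commitment) are
\[
\Reg_{\bmu}(T)=\sum_a\Delta_a\E_{\bmu}[N_T(a)],\qquad \SCC_{\bmu}(T)=\E_{\bmu}[\Tc].
\]

\textbf{Problem Formulation:} For $p\ge0$, let $\Pi_p$ be the class of algorithms for which there are constants $K$ and $T_0$ such that
\begin{equation}\label{eq:class}
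\Pp_{\bla}\big(\Tc<T,\ \hat a\ne a^*(\bla)\big)\le\frac{K}{T\,\Dm(\bla)^p}\qquad\text{for all instances $\bla$ and all $T\ge T_0$.}
\end{equation}
The case $p=0$ is the usual fixed-confidence requirement, and $p=2$ is the case shown in \eqref{eq:law}. The value of $p$ will affect only the coefficient of $\log L$, through
\[
\ell_p=L+\big(\tfrac12-p\big)\log L .
\]
We seek the Pareto frontier of $(\SCC,\Reg)$ over $\Pi_p$. Section~\ref{sec:limits} explains why some uniformity over instances has to be required.

\textbf{The Frontier:} For sample sizes $n,s$ and means $\alpha,\gamma\in J$, the two-sample generalized log-likelihood ratio is
\[
G(n,s;\alpha,\gamma)=n\,d(\alpha,z)+s\,d(\gamma,z),\qquad z=\frac{n\alpha+s\gamma}{n+s}.
\]
For $a\ne1$, let $x_a=x_a(n,\ell)$ solve $G(n,x_a;\mu_1,\mu_a)=\ell$. Thus $x_a$ pulls of arm $a$ yield evidence $\ell$ against it, given $n$ pulls of arm $1$. Put
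\[
S(n,\ell)=n+\sum_{a\ne1}x_a,\qquad R(n,\ell)=\sum_{a\ne1}\Delta_ax_a .
\]
For Gaussian rewards, $x_a=2\ell/(\Delta_a^2-2\ell/n)$. In general, Lemma~\ref{lem:frontier} shows that for $\ell\in[L/2,2L]$ and large $n/L$,
\begin{equation}\label{eq:expand}
S(n,\ell)=n+\cO(L),\qquad R(n,\ell)=I\ell+\frac{H\ell^2}{n}+\cO\Big(\frac{L^3}{n^2}\Big).
\end{equation}

\textbf{Conventions:} A \emph{box} is a product $B$ of non-degenerate compact intervals in the interior of $J$, such that arm $1$ is the unique best arm throughout $B$. Regret and commitment times are evaluated at instances with means in the interior of $J$, and each such instance lies in a box. The symbols $C$ and $c_0$ denote positive constants that may change from line to line. They, and the constants in $\cO(\cdot)$, may depend on the family and on $J,A,B,p,K,g$. They never depend on $T$, $n$, $m$, $\ell$ or the choice of $\bmu\in B$.

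\section{Low-Complexity Algorithms}
Both algorithms follow the plan \emph{Lead, Test, Commit} (LTC). A pilot of $s_0=\lceil\sqrt L\rceil$ pulls per arm selects a leader. The leader is pulled $n$ times in total. Each other arm is then pulled until a test dismisses it. The tests reuse the pilot samples, so the pilot typically adds no regret.

\subsection{The Pre-determined Stopping Time Setting}
Here the rewards are Gaussian with arbitrary real means, and a number $g>0$ with $\Dm\ge g$ is known. If the leader is not the best arm, then some arm beats it by at least $g$. Algorithm~\ref{alg:fixed} tests against this hypothesis, which is easier to reject than a tie. Put
\[
\beta=L+\log L,\qquad q=\lceil4\beta/g^2\rceil .
\]

\begin{algorithm}[ht]
\caption{LTC with pre-determined stopping time}\label{alg:fixed}
\begin{algorithmic}[1]
\REQUIRE Gap bound $g$; stopping time $\Tc=m\ge Aq$. Set $n=m-(A-1)q$.
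\STATE Pull each arm $s_0$ times. Let $j=\argmax_a\bar r_{a,s_0}$, and pull $j$ until it has $n$ pulls.
\STATE Pull each $a\ne j$ until it is dismissed or has $q$ pulls. It is dismissed at the first count $s\in[s_0,q]$ with
\[\bar r_{j,n}+g-\bar r_{a,s}\ge\sqrt{2\beta(1/n+1/s)}.\]
\STATE If all $a\ne j$ are dismissed, set $\hat a=j$. Otherwise bring every $a\neq j$ to $q$ pulls and set $\hat a=\argmax_a\bar r_{a,q}$.
\STATE Play $\hat a$ in all remaining rounds.
\end{algorithmic}
\end{algorithm}

Lines 1--3 take at most $n+(A-1)q=m$ rounds, so the algorithm is always committed by round $m$.

\subsection{The Adaptive Stopping Time Setting}
Now the family is general and the gaps are unknown. In Algorithm~\ref{alg:ug}, the input $n$ selects a point on the frontier. A larger $n$ delays commitment, but it estimates the leader's mean more precisely, so the other arms are dismissed sooner. Line 3 contains a fallback that is rarely used. If the horizon ends before an arm is chosen, then $\Tc=T$ and $\hat a$ is arbitrary.

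\begin{algorithm}[ht]
\caption{LTC-UG with adaptive stopping time}\label{alg:ug}
\begin{algorithmic}[1]
\REQUIRE Integer $n\ge L$; level $\ell\in[L/2,2L]$.
\STATE Pull each arm $s_0$ times. Let $j=\argmax_a\bar r_{a,s_0}$, and pull $j$ until it has $n$ pulls.
\STATE Pull each $a\ne j$ until it is dismissed or has $n$ pulls. It is dismissed at the first count $s\in[s_0,n]$ with
\[\bar r_{j,n},\bar r_{a,s}\in J,\qquad \bar r_{j,n}>\bar r_{a,s},\qquad G(n,s;\bar r_{j,n},\bar r_{a,s})\ge\ell+2\log(1+s/L).\]
\STATE If all $a\ne j$ are dismissed, set $\hat a=j$. Otherwise discard the data and pull the arms in cycles. After cycle $k$, project the new empirical means onto $J$. Stop once one of them exceeds all others by more than $2w_k$, where $w_k=\sqrt{2v_+\log(4ATk^2)/k}$, and let $\hat a$ be that arm.
\STATE Commit to $\hat a$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\subsection{Regret for Gaussian Bandits with Pre-Determined Stopping Time}
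Define
\[
\Phi(y)=\sum_{a\ne1}\frac{2\Delta_aL}{(\Delta_a+g)^2-2L/y}.
\]

\begin{theorem}\label{thm:fixed}
Let $T$ be large and $Aq\le m\le L^3$. Algorithm~\ref{alg:fixed} has error probability at most $C/T$ on all Gaussian instances with $\Dm\ge g$, where $C$ depends only on $A$ and $g$. On each such instance,
\[
\Reg_{\bmu}(T)\le\Phi\big(m-(A-1)q\big)+\cO(\log L).
\]
\end{theorem}

Take $m=Aq\sim4AL/g^2$, which is asymptotically half the stopping time of EOCP. Since $2L/q\le g^2/2$, the regret is at most
\[
\sum_{a\ne1}\frac{2\Delta_aL}{\Delta_a^2+2g\Delta_a+g^2/2}+\cO(\log L).
\]
On every instance, the leading constant is strictly below the constant $\sum_{a\ne1}2/\Delta_a$ in Theorem~1 of \citet{zhangying}. It is smaller by a factor $3.5$ when all gaps equal $g$. The Lai--Robbins bound does not apply here because the class of instances is restricted, an effect known from \citet{gkl}.

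\subsection{Regret for General Bandits with Adaptive Stopping Time}
\begin{theorem}\label{thm:upper}
For all large $T$, Algorithm~\ref{alg:ug} has the following properties.
\begin{enumerate}
\item[(a)] On every instance $\bla$, with constants depending only on the family, $J$ and $A$,
\[
\Pp_{\bla}\big(\Tc<T,\ \hat a\ne a^*(\bla)\big)\le\frac1T+C\sqrt L\,e^{-(1+c_0\Dm(\bla))\ell}.
\]
In particular, with $\ell=\ell_p$ the algorithm belongs to $\Pi_p$.
\item[(b)] For every box $B$ there is a $\kappa$ such that, for $\kappa L\le n\le L^3$ and $\bmu\in B$,
\[
\E_{\bmu}[N_{\Tc}(1)]=n+\cO(1),\qquad \E_{\bmu}[N_{\Tc}(a)]\le x_a(n,\ell)+C\quad(a\neq1),\qquad\Pp_{\bmu}(\Tc=T)\le e^{-c_0T}.
\]
With $\ell=\ell_p$, it follows that $\Pp_{\bmu}(\hat a\ne1)\le C/T$ and
\[
\SCC_{\bmu}(T)\le S(n,\ell_p)+C,\qquad\Reg_{\bmu}(T)\le R(n,\ell_p)+C .
\]
\end{enumerate}
\end{theorem}

\textbf{Proof Roadmap:} Part (a) sums a sharp two-sample tail bound over $s$ (Lemma~\ref{lem:tail}). For part (b), we compare the test statistic with a random walk (Lemma~\ref{lem:passage}). The leader's estimation error shifts the dismissal time by about $L/\sqrt n$, which is much larger than $L^2/n$ only when $n\gg L^2$. A confidence interval around the leader's mean would instead cost about $L^{3/2}/\sqrt n$ pulls, which is too much for every $n\gg L$. The pooled statistic avoids that cost. The fluctuations of both samples enter its linearization with mean zero, and they contribute only $\cO(1)$ pulls in expectation.

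\subsection{Fundamental Limits of Regret and Commitment Time}\label{sec:limits}
We begin with a known gap bound. The following result also allows adaptive stopping.

\begin{theorem}\label{thm:fixedlower}
Suppose an algorithm has $\Pp_{\bla}(\hat a\ne a^*(\bla))\le K/T$ for all Gaussian instances $\bla\in\mathbb R^A$ with $\Dm(\bla)\ge g$. Let $\bmu$ be such an instance and let $m\ge q$. If $\SCC_{\bmu}(T)\le m$, then $\Reg_{\bmu}(T)\ge\Phi(m)-C$.
\end{theorem}

For $m=\omega(L)$, the leading constants of Theorems~\ref{thm:fixed} and~\ref{thm:fixedlower} coincide. At EOCP's stopping time $m\sim8AL/g^2$, we have $2L/m\to g^2/(4A)$ and $2L/n\to g^2/(2A+2)$. Since $\Delta_a+g\ge2g$, the ratio of the two constants is then at most
\[
1+\frac{(A-1)/(4A(A+1))}{4-1/(2A+2)}\le1+\frac{1/24}{23/6}=\frac{93}{92}.
\]

The next theorem is the converse of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
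Fix an algorithm in $\Pi_p$, a box $B$ and a number $D\ge0$. There are constants $\kappa$ and $C$ such that the following holds for all large $T$ and all $n\in[\kappa L,T/L]$. There is a function $\rho:B\to[0,\infty)$, which may depend on $T$ and $n$, with
\[
\sup_B\rho\le\tfrac12\log L+C,\qquad\int_Be^{\rho(\bmu)}\,d\bmu\le C,
\]
such that for every $\bmu\in B$,
\[
\SCC_{\bmu}(T)\le S(n,\ell_p)+D\quad\Longrightarrow\quad\Reg_{\bmu}(T)\ge R(n,\ell_p)-C\big(1+\rho(\bmu)\big).
\]
\end{theorem}

By Markov's inequality, the set $\{\rho>y\}$ has volume at most $Ce^{-y}$. Hence a competitor that commits as quickly as LTC-UG saves at most $\cO(\log L)$ regret on any instance. It saves at most $\cO(1+\log(1/\varepsilon))$ outside a subset of $B$ of volume $\varepsilon<1$.

\textbf{Proof Roadmap:} We change measure to an instance in which arms $1$ and $a$ both lie near their pooled mean, with $a$ ahead by $1/L$. A whole curve of instances $\bmu$ leads to the same alternative. The data locate $\bmu$ on this curve to within $L^{-1/2}$. About $\sqrt L$ distinguishable instances must therefore share the error probability allowed at that alternative, which gives the term $\frac12\log L$ in $\ell_p$.

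\textbf{Sample Optimality:} Combining the two bounds with \eqref{eq:expand} gives the explicit trade-off.

\begin{corollary}\label{cor:law}
Let $m/L\to\infty$ and $m\le L^3$. On every instance, {\rm LTC-UG} with $n=\lceil m\rceil$ and $\ell=\ell_p$ has commitment time $m+\cO(L)$ and regret at most
\[
I\ell_p+\frac{HL^2}m+\cO\Big(1+\frac{L^3}{m^2}\Big).
\]
Every algorithm in $\Pi_p$ with $\SCC_{\bmu}(T)\le m+\cO(L)$ has regret at least
\[
I\ell_p+\frac{HL^2}m-\cO\Big(1+\rho(\bmu)+\frac{L^3}{m^2}\Big).
\]
\end{corollary}

\begin{corollary}\label{cor:c}
Let $c\in(0,1)$, $p\geq 0$ and $k,r>0$. The following holds on every instance.
\begin{enumerate}
\item[(a)] {\rm LTC-UG} with $n=\lceil kL^{2-c}\rceil$ and $\ell=\ell_p$ satisfies
\[
\SCC_{\bmu}(T)=(k+o(1))L^{2-c},\qquad\Reg_{\bmu}(T)=IL+(H/k+o(1))L^c.
\]
\item[(b)] If an algorithm in $\Pi_p$ has $\Reg_{\bmu}(T)\le IL+(r+o(1))L^c$, then $\SCC_{\bmu}(T)\ge(H/r-o(1))L^{2-c}$.
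\end{enumerate}
\end{corollary}

Thus the product of the excess regret and the commitment time is $(H+o(1))L^2$ along this whole range. The choice $c=1/2$ keeps the regret guarantee of EOCP-UG and commits in $\cO(L^{3/2})$ rounds. Any $c<1/2$ improves both of its guarantees at once. With $p=2$ and $m=L^2/\sqrt{\log L}$, the regret is eventually below $IL$ and the commitment time is still $o(L^2)$. By contrast, EOCP-UG needs $\Omega(L^2)$ rounds (Appendix~\ref{app:eocp}).

\textbf{The Role of the Confidence Requirement:} The proof of Theorem~\ref{thm:lower} uses only the following consequence of \eqref{eq:class}:
\begin{equation}\label{eq:weak}
\Pp_{\bla}\big(\Tc\le T/2,\ \hat a\ne a^*(\bla)\big)\le KL^p/T\qquad\text{whenever }\Dm(\bla)\ge1/L .
\end{equation}
A wrong commitment by round $T/2$ costs regret at least $T\Dm/2$. So any algorithm with regret at most $CL/\Dm$ on all instances satisfies \eqref{eq:weak} with $p=3$. It therefore obeys Corollary~\ref{cor:c}(b) without any separate assumption on its error probability.

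Some uniformity over instances is necessary. Run LTC-UG with $n=\lceil wL\rceil$ and $\ell=L-L/\sqrt w$, where $w\to\infty$ arbitrarily slowly. By Theorem~\ref{thm:upper}, its error probability is $\cO(1/T)$ on each fixed instance. Its regret is at most $IL-IL/\sqrt w+\cO(1+L/w)$, which is eventually below $IL$. So no such trade-off holds if the error bound is imposed one instance at a time.

\section{Conclusion}
Among regret optimal algorithms, committing after $m$ rounds costs about $H\log^2T/m$ in regret, and LTC-UG pays this price and essentially no more. Our results are asymptotic in $T$: we have not optimized the dependence of the additive constants on the gaps or on $A$, and we report no experiments. For a pre-determined stopping time of order $\log T$, our two bounds are close but not equal, and the exact constant remains open.

\appendix
\section{Related Works}\label{app:related}

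\subsection{Regret and Best Arm Identification}
The tension between total sample size and allocation to an inferior treatment was studied by \citet{rs} for two normal populations. \citet{bui} and \citet{degenne} give bandit algorithms that control both regret and decision time. First-order optimal procedures with arm-dependent sampling costs appear in \citet{chanlai}, \citet{qinrusso}, \citet{kanarios} and \citet{wu}. \citet{yang} treat the case in which the cost is the regret itself. The equations defining $x_a$ equalize the evidence against all suboptimal arms. This is the balance condition of \citet{gk} and \citet{qinrusso}. We show that it stays accurate to a constant number of pulls when the best arm's share of the samples tends to one.

\subsection{Explore-Then-Commit Algorithms}
\citet{gkl} show that uniform exploration followed by commitment doubles the regret for two Gaussian arms. They also show that knowing the gap lowers the optimal constant from $2/\Delta$ to $1/(2\Delta)$. \citet{jin} recover both optimal constants with four stages: a pilot, a long run on the leader, a check of the other arms, and commitment. We use this architecture. Their check treats the leader's empirical mean as accurate, and for two arms with unknown gap they pull the leader $\log^2T$ times. For two Gaussian arms, the constant $4/\Delta^3$ in Corollary~\ref{cor:c}(b) can be read off from the lower-bound proof of \citet{zhangying}.

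\subsection{Second-Order Sequential Analysis}
Doubly logarithmic corrections for sequential tests of composite hypotheses go back to \citet{pollak} and \citet{lai88}. Converses that hold for most parameters are familiar from universal coding \citep{rissanen}, and the averaging step in Theorem~\ref{thm:lower} follows that idea. Lemma~\ref{lem:tail} is in the spirit of \citet{woodroofe}, and Lemma~\ref{lem:passage} is in the spirit of nonlinear renewal theory \citep{laisiegmund}. We prove both lemmas directly, because we need them uniformly in the ratio of the sample sizes.

\section{Proofs of Main Results}

\subsection{Basic Facts and Concentration Inequalities}
Let $\varphi(\alpha)=\alpha\theta(\alpha)-\psi(\theta(\alpha))$. Then $\varphi'=\theta$, $\varphi''=1/V$, and $d(\alpha,\gamma)=\varphi(\alpha)-\varphi(\gamma)-\theta(\gamma)(\alpha-\gamma)$. For arguments in $J$, this gives
\begin{gather}
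\frac{(\alpha-\gamma)^2}{2v_+}\le d(\alpha,\gamma)\le\frac{(\alpha-\gamma)^2}{2v_-},\label{eq:quad}\\
d(\alpha,\lambda)=d(\alpha,y)+d(y,\lambda)+(\alpha-y)(\theta(y)-\theta(\lambda)).\label{eq:three}
\end{gather}
Write $G=G(n,s;\alpha,\gamma)$, let $z$ be the pooled mean, and put $h=ns/(n+s)$. Then $n(\alpha-z)=s(z-\gamma)=h(\alpha-\gamma)$ and $G=n\varphi(\alpha)+s\varphi(\gamma)-(n+s)\varphi(z)$. Hence
\begin{gather}
\frac{h(\alpha-\gamma)^2}{2v_+}\le G\le\frac{h(\alpha-\gamma)^2}{2v_-},\label{eq:Gquad}\\
\partial_sG=d(\gamma,z),\qquad\partial_\alpha G=n(\theta(\alpha)-\theta(z)),\qquad\partial_\gamma G=s(\theta(\gamma)-\theta(z)),\label{eq:Gder}\\
n\,d(\alpha,\lambda)+s\,d(\gamma,\lambda')=G+n\,d(z,\lambda)+s\,d(z,\lambda')+h(\alpha-\gamma)(\theta(\lambda')-\theta(\lambda)).\label{eq:master}
\end{gather}

Besides Wald's identities and the Chernoff and Berry--Esseen bounds, we use two known results.

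\textbf{Change of Measure:} Let $f$ be a function of the history up to $\Tc$ that is bounded above and $\Pp_{\bmu}$-integrable. Then
\begin{equation}\label{eq:DV}
\sum_a\E_{\bmu}[N_{\Tc}(a)]\,d(\mu_a,\lambda_a)\ge\E_{\bmu}[f]-\log\E_{\bla}[e^f].
\end{equation}
The left side is the divergence between the two laws of the stopped history \citep{kcg}. The inequality is the Donsker--Varadhan variational bound.

\textbf{First Passage:} Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with positive mean and finite variance. Let $\sigma$ be the first time their sum exceeds a level $b\ge0$. The overshoot bound of \citet{lorden} and Wald's identity give
\begin{equation}\label{eq:lorden}
\E[\sigma]\le\frac b{\E[\xi_1]}+\frac{\E[\xi_1^2]}{(\E[\xi_1])^2}.
\end{equation}

The next two lemmas are proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:tail}
Let $1\le s\le n$ be integers, let $y\ge1$, and let $\lambda\le\lambda'$ belong to $J$. Let $X$ and $Y$ be the empirical means of independent samples of sizes $n$ and $s$, drawn from the laws with means $\lambda$ and $\lambda'$. Then
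\[
\Pp\big(X,Y\in J,\ X>Y,\ G(n,s;X,Y)\ge y\big)\le\frac C{\sqrt y}\,e^{-(1+c_0(\lambda'-\lambda))y},
\]
where $C$ and $c_0$ depend only on the family and $J$.
\end{lemma}

\begin{lemma}\label{lem:passage}
Let $(\alpha,\gamma)$ range over a compact set of pairs $\alpha>\gamma$ in the interior of $J$. Let $\ell\in[L/2,2L]$, and suppose $G(n,x;\alpha,\gamma)=\ell$ with $x\le n/3$. Let $X$ be the empirical mean of $n$ rewards with mean $\alpha$. Let $Y_s$ be the running mean of an independent sequence with mean $\gamma$. Let $\tau$ be the first $s\ge s_0$ with
\[
X,Y_s\in J,\qquad X>Y_s,\qquad G(n,s;X,Y_s)\ge\ell+2\log(1+s/L).
\]
For every sufficiently small $\eta>0$ and all large $T$, the event $\mathcal F=\{|X-\alpha|\le\eta,\ \sup_{s\ge s_0}|Y_s-\gamma|\le\eta\}$ satisfies
\[
\tau\le\lceil2x\rceil\le n\ \text{ on }\mathcal F,\qquad\E[\tau\one_{\mathcal F}]\le x+C .
\]
\end{lemma}

Finally, given a box, fix $\eta>0$ small enough for Lemma~\ref{lem:passage}, and such that $\eta<\Dm/2$ and $\mu_a\pm\eta\in J$ throughout the box. Define
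\[
\mathcal E=\{|\bar r_{a,s}-\mu_a|\le\eta\text{ for all }a\text{ and all }s\ge s_0\}.
\]
On $\mathcal E$ the leader is arm $1$. By Chernoff's bound and \eqref{eq:quad},
\begin{equation}\label{eq:good}
\Pp_{\bmu}(\mathcal E^c)\le2A\sum_{s\ge s_0}e^{-s\eta^2/(2v_+)}\le Ce^{-c_0\sqrt L}.
\end{equation}

\subsection{Expansion of the Frontier}
\begin{lemma}\label{lem:frontier}
For every box $B$ there is a $\kappa$ such that the following holds for $\ell\in[L/2,2L]$, $n\ge\kappa L$, $\bmu\in B$ and $a\neq1$. The root $x_a$ exists, is unique, and satisfies $x_a\le\min\{n/3,CL\}$. The expansions \eqref{eq:expand} hold. The pooled mean $u_a=(n\mu_1+x_a\mu_a)/(n+x_a)$ is a smooth function of $\bmu$, with
\[
0<\mu_1-u_a\le CL/n,\qquad\partial u_a/\partial\mu_1\ge3/4 .
\]
\end{lemma}

\textbf{Proof.} Let $\Gamma(t)=G(1,t;\mu_1,\mu_a)$ and $z(t)=(\mu_1+t\mu_a)/(1+t)$. The equation for $t=x_a/n$ is $\Gamma(t)=\ell/n$. We have $\Gamma(0)=0$. By \eqref{eq:Gder}, $\Gamma'(t)=d(\mu_a,z(t))$, which is positive for all $t\geq0$ and at least $c_0$ on $[0,1/3]$. So for large $\kappa$ there is a unique root, it is smooth in $\bmu$, and $t\le\min\{1/3,CL/n\}$.

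Write $d_a=d(\mu_a,\mu_1)$. Since $\partial_zd(\mu_a,z)=(z-\mu_a)/V(z)$, we have $\Gamma'(0)=d_a$ and $\Gamma''(0)=-\Delta_a^2/V(\mu_1)$. The third derivative of $\Gamma^{-1}$ is bounded on $[0,\Gamma(1/3)]$, uniformly over $B$. Taylor's formula for $\Gamma^{-1}$ gives
\[
x_a=\frac\ell{d_a}+\frac{\Delta_a^2}{2V(\mu_1)d_a^3}\cdot\frac{\ell^2}n+\cO\Big(\frac{L^3}{n^2}\Big).
\]
This proves \eqref{eq:expand}. Next, $\mu_1-u_a=\Delta_at/(1+t)\le CL/n$. By \eqref{eq:Gder}, $\partial\Gamma/\partial\mu_1\ge0$, so $\partial t/\partial\mu_1\le0$. Therefore
\[
\frac{\partial u_a}{\partial\mu_1}=\frac1{1+t}-\frac{\Delta_a}{(1+t)^2}\frac{\partial t}{\partial\mu_1}\ge\frac34 .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}
\textbf{Bounding the Error Probability:} Fix $j\ne1$ and $s\le q$. The variable $\bar r_{j,n}+g-\bar r_{1,s}$ is Gaussian, with mean at most $0$ and variance $1/n+1/s$. So it reaches the dismissal threshold with probability at most $e^{-\beta}$. Also $\Pp(\bar r_{j,q}\ge\bar r_{1,q})\le e^{-qg^2/4}\le e^{-\beta}$. A wrong commitment requires one of these events, so
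\[
\Pp(\hat a\ne1)\le\frac{(A-1)(q+1)}{TL}\le\frac CT .
\]
Playing $\hat a$ in Line 4 therefore contributes $\cO(1)$ to the regret.

\textbf{Bounding Regret from Exploration:} Choose $J$ so that its interior contains $\mu_1+g$ and all the $\mu_a$. Apply Lemma~\ref{lem:passage} with $\alpha=\mu_1+g$, $\gamma=\mu_a$, $X=\bar r_{1,n}+g$ and $\ell=\beta$. Here $G=h(X-Y_s)^2/2$, so the condition defining $\tau$ implies the dismissal condition of Algorithm~\ref{alg:fixed}. Since $n\ge q$ and $\Delta_a\ge g$,
\[
x=\frac{2\beta}{(\Delta_a+g)^2-2\beta/n}\le\frac{2\beta}{4g^2-g^2/2}\le\frac q7 .
\]
So the lemma applies, and on $\mathcal E$ each $a\ne1$ is dismissed within $\lceil2x\rceil\le q$ pulls. By \eqref{eq:good}, the expected number of pulls of arm $a$ in Lines 1--3 is at most $x+C+m\Pp(\mathcal E^c)\le x+C$. Replacing $\beta$ by $L$ changes $x$ by $\cO(\log L)$. Multiplying by $\Delta_a$ and summing completes the proof. \qed

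\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\textbf{The Fallback:} We may let the fallback draw from separate, independent reward sequences. After $k$ cycles, a given projected mean is at distance at least $w$ from its true mean with probability at most $2e^{-kw^2/(2v_+)}$. A wrong output requires a deviation of at least $w_k$ for some arm and some $k$. This has probability at most $\sum_k2A/(4ATk^2)\le1/T$.

For $\bmu\in B$ and $k\ge CL$, we have $w_k<\Dm/4$. So the fallback continues past cycle $k$ with probability at most $2Ae^{-k\Dm^2/(32v_+)}$. Its expected length is therefore at most $CL$, and it lasts $T/2$ rounds with probability at most $e^{-c_0T}$.

\textbf{Part (a):} Outside the fallback, an error requires that some leader $j\ne a^*$ dismisses $a^*$ at some count $s\le n$. For fixed $j$ and $s$, the dismissal condition involves only the first $n$ rewards of $j$ and the first $s$ rewards of $a^*$. So Lemma~\ref{lem:tail} applies, and a union bound over $j$ and $s$ gives probability at most
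\[
(A-1)\frac C{\sqrt\ell}\,e^{-(1+c_0\Dm)\ell}\sum_{s\ge1}\Big(1+\frac sL\Big)^{-2}\le C\sqrt L\,e^{-(1+c_0\Dm)\ell}.
\]
For $\ell=\ell_p$, the right side is at most $CL^pe^{-c_0\Dm L/2}/T\le C/(T\Dm^p)$. Since $\Dm$ is bounded above, the fallback's error $1/T$ obeys a bound of the same form.

\textbf{Part (b):} By Lemma~\ref{lem:frontier}, Lemma~\ref{lem:passage} applies to each pair $(\mu_1,\mu_a)$. On $\mathcal E$, arm $1$ is the leader and has exactly $n$ pulls. Each $a\ne1$ is dismissed at a count $\tau_a\le n$, which includes its pilot pulls, and $\E[\tau_a\one_{\mathcal E}]\le x_a+C$.

Lines 1--2 always take at most $An\le T/2$ rounds. So $\mathcal E^c$ contributes at most $(An+CL)\Pp(\mathcal E^c)=o(1)$ to each expected count, by \eqref{eq:good} and $n\le L^3$. Moreover, $\Tc=T$ requires a fallback of length at least $T/2$. This proves the first three bounds. The remaining ones follow from part (a) and
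\[
\Reg_{\bmu}(T)\le\sum_{a\neq1}\Delta_a\E[N_{\Tc}(a)]+CT\,\Pp(\Tc<T,\hat a\ne1).
\]
\qed

\textbf{Remark (Dropping $J$):} For Gaussian or Bernoulli rewards, take nested compact intervals $J_1\subset J_2\subset\cdots$ that exhaust the range of means. Let $C_i\ge1$ be the constant in the bound $C_i/(T\Dm^p)$ on a wrong dismissal proved above for $J_i$. Dismiss an arm when, for some $i$, the test with $J_i$ and level $\ell_p+\log(2^iC_i)$ succeeds. Run the fallback without projection, with $v_+=1$ or $1/4$ respectively.

Suppose $\bla\in J_k^A$. A test with $i\le k$ succeeds only if the original test for $J_k$ does. A test with $i>k$ errs with probability at most $2^{-i}/(T\Dm^p)$, by the same union bound. So \eqref{eq:class} holds on every compact range of means. On a given box the level rises by $\cO(1)$, which changes $x_a$ by $\cO(1)$, so part (b) is unaffected.

\subsection{Proof of Theorem~\ref{thm:fixedlower}}
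Fix $a\ne1$. Put $\delta=\Delta_a+g$, $\omega=2L/(m\delta^2)$ and $t=\omega\delta$. Since $m\ge q$ and $\delta\geq2g$, we have $\omega\le1/8$ and $t\le g/4$. Let $\lambda_1=\mu_1-t$ and $\lambda_a=\lambda_1+g$, and keep the other means. These other means are at most $\mu_1-g\le\lambda_1$. So $\bla$ has best arm $a$ and minimal gap $g$.

Apply \eqref{eq:DV} with $f=L\one_{\{\hat a=1\}}$. We have $\E_{\bmu}[f]\ge L-C$ and $\E_{\bla}[e^f]\le1+K$. Since $\E_{\bmu}[N_{\Tc}(1)]\le m$ and $mt^2/2=\omega L$, we obtain
\[
\omega L+\E_{\bmu}[N_{\Tc}(a)]\frac{\delta^2(1-\omega)^2}2\ge L-C .
\]
Thus $\E_{\bmu}[N_{\Tc}(a)]\ge2L/(\delta^2-2L/m)-C$. Multiply by $\Delta_a$ and sum over $a$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Write $\ell=\ell_p$ and $\bar N_a=\E_{\bmu}[N_{\Tc}(a)]$. Call $\bmu\in B$ \emph{fast} if $\SCC_{\bmu}(T)\le S(n,\ell)+D$. In this proof, constants may also depend on $D$. In Steps 1--3 we fix an arm $a\neq 1$.

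\textbf{Step 1: Arm $a$ is sampled at least order $L$ times.} Let $k=\lceil\epsilon L\rceil$, where the constant $\epsilon>0$ is so small that $k\max_{J\times J}d\le L/4$ for large $T$. Define
\[
\mathcal G=\{\Tc\le T/2,\ \hat a=1,\ N_{\Tc}(a)\ge k\},\qquad\mathcal H=\{\Tc\le T/2,\ \hat a=1,\ N_{\Tc}(a)<k\}.
\]
Let $\bmu'$ be $\bmu$ with $\mu_a$ replaced by $\max J$. Then $a$ is the best arm of $\bmu'$, by a margin bounded below on $B$. Let $\Lambda$ be the log-likelihood ratio of the first $k$ rewards of arm $a$, under $\bmu$ against $\bmu'$. Under $\bmu$, it has mean at most $L/4$ and variance at most $CL$. The event $\mathcal H$ does not depend on later rewards of arm $a$. So by \eqref{eq:weak} and Chebyshev's inequality,
\[
\Pp_{\bmu}(\mathcal H)\le e^{L/2}\Pp_{\bmu'}(\mathcal H)+\Pp_{\bmu}(\Lambda>L/2)\le C/L .
\]
If $\bmu$ is fast, then $\Pp_{\bmu}(\Tc>T/2)\le2(An+D)/T\le C/L$. Combining these bounds with \eqref{eq:weak} at $\bmu$ gives
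\begin{equation}\label{eq:Gprob}
\Pp_{\bmu}(\mathcal G)\ge1-C/L\qquad\text{for every fast }\bmu .
\end{equation}

\textbf{Step 2: Construction of $\rho$.} For $\bmu\in B$, take $u=u_a(\bmu)$ from Lemma~\ref{lem:frontier}. Define $\bla=\bla(\bmu)$ by $\lambda_1=u$ and $\lambda_a=u+1/L$, keeping the other means. For large $\kappa$, the value $u$ exceeds all suboptimal means of $\bmu$. So for large $T$, $\bla$ is an instance with best arm $a$ and minimal gap $1/L$. By \eqref{eq:weak}, and since $e^\ell=TL^{1/2-p}$,
\begin{equation}\label{eq:alt}
e^\ell\,\Pp_{\bla}(\mathcal G)\le K\sqrt L .
\end{equation}
Define $\rho_a\ge0$ on all of $B$ by
\[
e^{\rho_a(\bmu)}=1+e^\ell\,\E_{\bla(\bmu)}\Big[\one_{\mathcal G}\,e^{-L(\bar r_{a,k}-\mu_a)^2}\Big].
\]
By \eqref{eq:alt}, $\rho_a\le\frac12\log L+C$.

To integrate over $B$, change variables from $\bmu$ to $(u,\mu_2,\dots,\mu_A)$. By Lemma~\ref{lem:frontier}, this map is injective on $B$ and has Jacobian at least $3/4$. In the new coordinates, $\bla$ does not depend on $\mu_a$. Fix the other coordinates and extend the integral over $\mu_a$ to the real line. Fubini's theorem and \eqref{eq:alt} give
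\[
\int_{\mathbb R}e^\ell\,\E_{\bla}\Big[\one_{\mathcal G}\,e^{-L(\bar r_{a,k}-\mu_a)^2}\Big]d\mu_a=e^\ell\sqrt{\pi/L}\;\Pp_{\bla}(\mathcal G)\le K\sqrt\pi .
\]
The other coordinates range over a subset of $J^{A-1}$, so $\int_Be^{\rho_a}\le C$. Hence $\rho=\max_{a\ne1}\rho_a$ satisfies both bounds in the theorem.

\textbf{Step 3: Change of measure.} Let $\bmu$ be fast, and take
\[
f=\one_{\mathcal G}\big(\ell-L(\bar r_{a,k}-\mu_a)^2\big).
\]
This is a function of the stopped history, because $\bar r_{a,k}$ has been observed on $\mathcal G$. By \eqref{eq:Gprob}, $\E_{\bmu}[f]\ge\ell-C-Lv_+/k\ge\ell-C$. Also $\E_{\bla}[e^f]\le e^{\rho_a}$. So \eqref{eq:DV} gives
\[
\bar N_1\,d(\mu_1,u)+\bar N_a\,d(\mu_a,u+1/L)\ge\ell-C-\rho .
\]
The definition of $x_a$ and the bound $x_a\le CL$ give
\[
n\,d(\mu_1,u)+x_a\,d(\mu_a,u+1/L)\le\ell+C .
\]
Subtract the second inequality from the first, and divide by $d(\mu_a,u+1/L)\ge c_0$. This yields
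\begin{equation}\label{eq:perarm}
\bar N_a-x_a\ge-C(1+\rho)-\pi_a(\bar N_1-n),\qquad\pi_a=\frac{d(\mu_1,u)}{d(\mu_a,u+1/L)} .
\end{equation}
By Lemma~\ref{lem:frontier}, $0\le\pi_a\le CL^2/n^2\le1/(2A)$ for large $\kappa$.

\textbf{Step 4: Using the time budget.} Since $\bmu$ is fast, \eqref{eq:perarm} implies
\[
D\ge(\bar N_1-n)+\sum_{a\ne1}(\bar N_a-x_a)\ge\Big(1-\sum_{a\ne1}\pi_a\Big)(\bar N_1-n)-C(1+\rho).
\]
Hence $\bar N_1-n\le C(1+\rho)$. Substituting this in \eqref{eq:perarm} gives $\bar N_a\ge x_a-C(1+\rho)$ for every $a\ne1$. The theorem follows from $\Reg_{\bmu}(T)\ge\sum_a\Delta_a\bar N_a$. \qed

\subsection{Proofs of Corollaries~\ref{cor:law} and~\ref{cor:c}}
If $n=m+\cO(L)$, then
\[
\frac{\ell_p^2}n=\frac{L^2}m+\cO\Big(\frac{L\log L}m+\frac{L^3}{m^2}\Big),\qquad\frac{L\log L}m\le\frac{L^{3/2}}m\le1+\frac{L^3}{m^2}.
\]
So \eqref{eq:expand} gives $R(n,\ell_p)=I\ell_p+HL^2/m+\cO(1+L^3/m^2)$. The upper bound in Corollary~\ref{cor:law} is now Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} with $n=m+CL$ chosen to be at least the commitment time, and use $S(n,\ell_p)\ge n$.

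For $m=kL^{2-c}$, both $\log L$ and $L^3/m^2$ are $o(L^c)$. The two bounds of Corollary~\ref{cor:law} then give Corollary~\ref{cor:c}(a). If (b) failed, there would be a $k<H/r$ with $\SCC_{\bmu}(T)\le kL^{2-c}$ for infinitely many $T$. For these $T$, Theorem~\ref{thm:lower} gives $\Reg_{\bmu}(T)\ge IL+(H/k-o(1))L^c$, a contradiction. \qed

\subsection{Commitment Time of EOCP-UG}\label{app:eocp}
EOCP-UG runs on Gaussian arms with means in $[0,1]$. It pulls the arm with the largest index $\bar r_{a,N(a)}+\sqrt{2l/N(a)}$, where $l\sim L$. It stops once some arm $j$ has $N(j)>lN(a)+1$ for all $a\ne j$.

With probability at least $1-2Al^2e^{-l/16}$, we have $|\bar r_{a,s}-\mu_a|\le\frac14\sqrt{2l/s}$ for all $a$ and all $s\le l^2$. Suppose this holds and $\Tc\le l^2$. The last pull is of arm $j$. Just before it, $j$ has the largest index and $N(j)>lN(a)$ for $a\neq j$. For $l\ge25$, it follows that
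\[
1\ge\mu_j-\mu_a\ge\frac34\sqrt{\frac{2l}{N(a)}}-\frac54\sqrt{\frac{2l}{N(j)}}\ge\frac12\sqrt{\frac{2l}{N(a)}} .
\]
So $N(a)\ge l/2$ and $N(j)>l^2/2$. Thus $\Tc\ge l^2/2$ with probability $1-o(1)$.

\section{Proofs of Concentration Inequalities}\label{app:conc}

\subsection{Proof of Lemma~\ref{lem:tail}}
\textbf{A local bound.} Let $\Sigma_k$ be the sum of $k$ i.i.d.\ rewards, and let $\alpha,\lambda\in J$. The likelihood ratio of mean $\lambda$ against mean $\alpha$ is
\[
\exp\big(-k\,d(\alpha,\lambda)+(\theta(\lambda)-\theta(\alpha))(\Sigma_k-k\alpha)\big).
\]
By the Berry--Esseen theorem, $\Pp_\alpha(|\Sigma_k-k\alpha|\le2)\le C/\sqrt k$ uniformly in $\alpha\in J$. Therefore
\begin{equation}\label{eq:local}
\Pp_\lambda(|\Sigma_k-k\alpha|\le2)\le Ck^{-1/2}e^{-k\,d(\alpha,\lambda)}.
\end{equation}

\textbf{Covering by squares.} Let $\mathcal D=\{(\alpha,\gamma)\in J^2:\alpha>\gamma,\ G(n,s;\alpha,\gamma)\ge y\}$, which we may assume non-empty. Use the linear coordinates $U=n\alpha+s\gamma$ and $W=h(\alpha-\gamma)$, so that
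\[
n\alpha=\frac{nU}{n+s}+W,\qquad s\gamma=\frac{sU}{n+s}-W .
\]
By \eqref{eq:Gquad}, the bound $h\le s$ and the boundedness of $J$, every point of $\mathcal D$ satisfies
\begin{equation}\label{eq:W}
W\ge c_0y,\qquad W/h\ge c_0\sqrt{y/s},\qquad y\le Cs .
\end{equation}
Partition the $(U,W)$-plane into unit squares. In each square that meets $\mathcal D$, choose a representative $(\alpha,\gamma)\in\mathcal D$. If $(X,Y)$ falls in that square, then $|nX-n\alpha|\le2$ and $|sY-s\gamma|\le2$. We combine \eqref{eq:local}, \eqref{eq:master} and \eqref{eq:W} with $\theta(\lambda')-\theta(\lambda)\ge(\lambda'-\lambda)/v_+$. The square has probability at most
\begin{equation}\label{eq:square}
\frac C{\sqrt{ns}}\,e^{-G}\,e^{-n\,d(z,\lambda)}\,e^{-c_0(\lambda'-\lambda)y},
\end{equation}
where $G$ and $z=U/(n+s)$ are evaluated at the representative.

\textbf{Summing within a column.} In the new coordinates, \eqref{eq:Gder} gives
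\[
\partial_WG=\theta(\alpha)-\theta(\gamma),\qquad|\partial_UG|=\Big|\frac{n\theta(\alpha)+s\theta(\gamma)}{n+s}-\theta(z)\Big|\le C .
\]
In particular, $\partial_WG\ge W/(hv_+)$ when $W>0$. Fix a column $i\le U<i+1$, and order its representatives by $W_0<W_1<\cdots$. Then $W_k-W_0\ge k-1$.

The segment from representative $0$ to representative $k$ stays in the convex set $J^2$, and $W\ge W_0$ along it. Integrating along this segment and using \eqref{eq:W}, we find that $G\ge y-C+c_0(k-1)\sqrt{y/s}$ at representative $k\ge1$. So the sum of $e^{-G}$ over the column is at most
\[
Ce^{-y}\big(1+\sqrt{s/y}\big)\le Ce^{-y}\sqrt{s/y}.
\]

\textbf{Summing over columns.} Since $s\le n$, \eqref{eq:quad} gives $n\,d(z,\lambda)\ge(U-(n+s)\lambda)^2/(8v_+n)$. So the suprema of $e^{-n\,d(z,\lambda)}$ over the individual columns sum to at most $C\sqrt n$. Inserting the two sums in \eqref{eq:square} proves the lemma. \qed

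\subsection{Proof of Lemma~\ref{lem:passage}}
By \eqref{eq:Gquad} and $x\le n/3$, we have $c_0L\le x\le CL$. Put $s_1=\lceil2x\rceil$, so that $s_0\le s_1\le n$ for large $T$. Let $\bar C$ be a constant with $2\log(1+s_1/L)\le\bar C$. Take $\eta$ so small that $\mathcal F$ implies $X,Y_s\in J$ and $X>Y_s$ for all $s\ge s_0$.

\textbf{Step 1: A crude bound.} By \eqref{eq:Gder}, $\partial_sG(n,s;\alpha,\gamma)\ge c_0$ for $s\le n$. Hence $G(n,s_1;\alpha,\gamma)\ge\ell+c_0L$. The derivatives of $G(n,s_1;\cdot,\cdot)$ are bounded by $Cs_1$ on $J^2$, because $n|\alpha-z|=s_1|z-\gamma|$. So on $\mathcal F$,
\[
G(n,s_1;X,Y_{s_1})\ge\ell+c_0L-C\eta L\ge\ell+\bar C
\]
for small $\eta$ and large $T$. Thus $\tau\le s_1$ on $\mathcal F$.

\textbf{Step 2: Linearization.} Let $r_1,r_2,\dots$ be the rewards with mean $\gamma$. Put $u=(n\alpha+x\gamma)/(n+x)$ and $d_0=d(\gamma,u)\ge c_0$. Define
\begin{gather*}
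\xi_i=d_0+(\theta(\gamma)-\theta(u))(r_i-\gamma),\qquad\Lambda_s=\sum_{i\le s}\xi_i,\qquad M_s=\sum_{i\le s}(r_i-\gamma),\\
\zeta=n(\theta(\alpha)-\theta(u))(X-\alpha),\qquad b=\max\{xd_0-\zeta,0\},\\
Q_s=n(X-u)+\sum_{i\le s}(r_i-u)=n(X-\alpha)+M_s+(s-x)(\gamma-u).
\end{gather*}
Suppose $X,Y_s\in J$. By \eqref{eq:three},
\[
n\,d(X,u)\ge n\,d(\alpha,u)+\zeta=\ell-xd_0+\zeta,\qquad s\,d(Y_s,u)\ge\Lambda_s .
\]
The pooled mean of $X$ and $Y_s$ is $u+Q_s/(n+s)$. So \eqref{eq:master} with $\lambda=\lambda'=u$, together with \eqref{eq:quad}, gives
\begin{equation}\label{eq:lin}
G(n,s;X,Y_s)\ge\ell+\Lambda_s-b-\frac{Q_s^2}{2v_-n}.
\end{equation}

\textbf{Step 3: First passage of the linear part.} We have $\E[\zeta]=0$. Since $\alpha-u\le Cx/n$, we also have $\E[\zeta^2]\le Cx^2/n\le CL$. The inequality $\max\{\zeta-xd_0,0\}\le\zeta^2/(4xd_0)$ then gives $\E[b]\le xd_0+C$. Let $\sigma=\min\{s\ge1:\Lambda_s>b\}$. Applying \eqref{eq:lorden} conditionally on $X$ yields
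\[
\E[\sigma]\le x+C .
\]
Next, write
\[
d_0(\sigma-x)=(\Lambda_\sigma-b)+(b-xd_0)-(\theta(\gamma)-\theta(u))M_\sigma .
\]
Each term on the right has second moment at most $CL$. For the first, $0<\Lambda_\sigma-b\le\xi_\sigma$ and $\E[\xi_\sigma^2]\le\E[\sum_{i\le\sigma}\xi_i^2]=\E[\sigma]\E[\xi_1^2]$. For the second, $|b-xd_0|\le|\zeta|$. For the third, $\E[M_\sigma^2]=V(\gamma)\E[\sigma]$ by Wald's second identity. Since $L\le Cn$, we conclude that
\begin{equation}\label{eq:second}
\E[(\sigma-x)^2]\le CL,\qquad\E[Q_\sigma^2]\le Cn .
\end{equation}

\textbf{Step 4: Paying for the quadratic part.} Choose a constant $\epsilon>0$ so small that $\xi_i'=\xi_i-\epsilon(r_i-u)^2/v_-$ has mean at least $d_0/2$. Let
\[
\sigma'=\min\Big\{k\ge1:\sum_{i=\sigma+1}^{\sigma+k}\xi_i'>\bar C+\frac{Q_\sigma^2}{v_-n}\Big\}.
\]
The rewards after time $\sigma$ are i.i.d.\ and independent of the past. So \eqref{eq:lorden} and \eqref{eq:second} give $\E[\sigma']\le C$. If $\sigma'\le\epsilon n$, the Cauchy--Schwarz inequality gives
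\[
\frac{Q_{\sigma+\sigma'}^2}{2v_-n}\le\frac{Q_\sigma^2}{v_-n}+\frac\epsilon{v_-}\sum_{i=\sigma+1}^{\sigma+\sigma'}(r_i-u)^2 .
\]
In that case the right side of \eqref{eq:lin} is at least $\ell+\bar C$ at $s=\sigma+\sigma'$.

It follows that $\tau\le\sigma+\sigma'$ on $\mathcal F\cap\{\sigma\ge s_0,\ \sigma'\le\epsilon n\}$. Indeed, if $\sigma+\sigma'\le s_1$, the test succeeds at that count; otherwise Step 1 applies. Finally, $\Pp(\sigma<s_0)\le C/L$ by \eqref{eq:second} and Chebyshev's inequality, and $\Pp(\sigma'>\epsilon n)\le C/L$ by Markov's inequality. Hence
\[
\E[\tau\one_{\mathcal F}]\le\E[\sigma]+\E[\sigma']+\frac{Cs_1}L\le x+C .
\]
\qed

\end{document}
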